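\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Network Reciprocity under Proportional Imitation\\ on Random Regular Graphs and Trees of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under proportional imitation, a player copies a random neighbour with probability proportional to that neighbour's payoff advantage. On cycles and complete graphs this rule eliminates cooperation in the Prisoner's Dilemma, and simulations have suggested that random regular graphs make little difference. We analyse the synchronous rule on the random $d$-regular graph with $n$ vertices, for large fixed $d$, with temptation $T\ge1$ and sucker's payoff $S\le0$. If $T-dS\le2-\eps$, then from any random start of density at least $1/(d\log d)$, a positive fraction of the players cooperate for a time exponential in $n$. If $T-dS\ge2+\eps$ and the initial density is at most a small multiple of $1/d$, cooperation disappears in time $O(\log n)$. For initial densities in both ranges, this locates the threshold asymptotically as $d\to\infty$: it is $T=2$ in the weak Prisoner's Dilemma and $b/c=d$ in the donation game. The corresponding statements hold on the infinite $d$-regular tree, where persistence lasts forever. No weak selection assumption is made.
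\end{abstract}

\section{Introduction}

In a symmetric $2\times2$ game, each player either cooperates or defects. We normalise the payoff for mutual cooperation to $1$ and the payoff for mutual defection to $0$. When the players disagree, the defector earns $T$ and the cooperator earns $S$. The Prisoner's Dilemma (PD) is the region $T>1$, $S<0$. Two families of games are used in most of the literature. The \emph{weak} PD of Nowak and May~\cite{NM} has $S=0$, usually with $1<T<2$. In the \emph{donation game}, a cooperator pays $c$ to give the opponent $b>c$, so that $T=b/(b-c)$ and $S=-c/(b-c)$.

Defectors win the PD in a well-mixed population. If the players occupy the vertices of a graph, cooperators may be able to survive by supporting their neighbours. This is known as \emph{network reciprocity}. One of the standard update rules for studying it is \emph{proportional imitation}, also called the replicator rule~\cite{Schlag,SPL,RCS}.

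Cooper, Dyer and Mohanaraj~\cite{CDM} analysed the synchronous form of this rule on cycles and complete graphs. On both, the PD is absorbed quickly in the all-defect state. They found long-lived coexistence in the Snowdrift game on the complete graph, and proposed the rigorous study of trees and grids.

The existing evidence gives little reason to expect network reciprocity under this rule on tree-like regular graphs. In the simulations of Roca, Cuesta and S\'anchez~\cite{RCS}, random regular graphs have a negligible effect on the PD, and their effect on other games fades as the degree grows. Under weak selection, the pair approximation predicts that comparison with one random neighbour leads to defection in every PD~\cite{ON}. Vukov, Szab\'o and Szolnoki~\cite{VSS} did observe surviving cooperators on $4$-regular random graphs under the Fermi rule, in a range of $T$ that vanishes at both low and high noise.

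Most rigorous results on network reciprocity assume weak selection, so that the process is a perturbation of the voter model. This applies to the rule $b/c>d$ for death--birth updating~\cite{OHLN}, proved in~\cite{CDP,Chen}, and to~\cite{MS,Allen}. At strong selection there are results in one dimension for other update rules~\cite{FL}, and for specially designed graphs with hubs~\cite{Floria,SC}. In particular, Flor\'ia \emph{et al.}~\cite{Floria} prove permanent coexistence under proportional imitation on a graph with two hubs. The deterministic imitate-the-best rule has been studied on random regular graphs in~\cite{Segovia}, and~\cite{WLS} is a recent survey. We know of no earlier proof that proportional imitation sustains a positive density of cooperators in a PD on random regular graphs or regular trees.

Here we give such a proof, for all large degrees $d$. Cooperators placed at random with density at least $1/(d\log d)$ persist for an exponential time whenever $T-dS\le 2-\eps$. This covers the weak PD with any fixed $T\in(1,2)$, and an open set of strict PDs. The constant $2$ is best possible: for $T-dS\ge2+\eps$, a sufficiently sparse random population of cooperators dies out quickly.

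The mechanism is as follows. Consider a cooperator with $\ell$ cooperating neighbours, where $2\le\ell\ll d$, surrounded by defectors. On a suitable time scale, it recruits further neighbours at rate about $\ell-(T-dS)$, and each recruit lapses at rate about $T-dS-1$. So a large \emph{star} grows exactly when $T-dS<2$. A similar feedback at hubs was proposed by Santos and Pacheco~\cite{SP} for scale-free networks. In a regular graph the dynamics has to build its own hubs. An isolated star cannot do this, because its recruits earn too little to recruit others. New stars appear only where existing groups meet, and such crowding also enriches the defectors. The main task is to show that crowding always leaves enough small stars to start the growth again. The process is not monotone, and we must do this for every state that it might reach in exponential time.

Section~\ref{s:prelim} defines the model. Section~\ref{s:random} treats the random regular graph and Section~\ref{s:tree} the tree. We discuss the results in Section~\ref{s:disc}, and list open problems in Section~\ref{s:concl}.

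\section{Preliminaries}\label{s:prelim}

Throughout, $T\ge1$ and $S\le0$. Let $G$ be a $d$-regular graph on $n$ vertices, and let $C$ be the set of cooperators. Write $j(v)$ for the number of neighbours of $v$ in $C$. The accrued payoff of $v$ is
\[
P(v)=\begin{cases} j(v)+(d-j(v))S & \text{if } v\in C,\\ Tj(v) & \text{if } v\notin C.\end{cases}
\]
Let $h=1/((T-S)d)$, and write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. In each generation, every vertex $v$ independently chooses a uniformly random neighbour $w$, and copies it with probability $h(P(w)-P(v))_+$. This is the rule of~\cite{CDM}. A subscript $t$ denotes the value after $t$ generations, and a prime denotes the value one generation later. Summing over the edges between cooperators and defectors gives
\begin{equation}\label{e:drift}
\E|C'|-|C|=\frac hd\sum_{x\in C,\ y\notin C,\ x\sim y}\big(P(x)-P(y)\big).
\end{equation}

Put $N=n/d$ and $L=\log d$. We follow two statistics,
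\[
u=\frac{|C|}{N},\qquad B=\frac1N\sum_{x\in C}(j(x)-1)_+ .
\]
Only a cooperator with $j\ge2$ can be copied by a defector, so $B$ measures the ability of the cooperators to recruit. Adding a vertex to $C$ cannot decrease $NB$, and deleting $x$ decreases it by at most $2j(x)$.

\begin{lem}\label{l:conc}
Fix $d$, $t$ and $\zeta>0$. From any given state, or from independent initial strategies, $u_t$ and $B_t$ are within $\zeta$ of their means, except with probability $e^{-\Omega(n)}$. The bound is uniform over graphs and initial states.
\end{lem}
\begin{proof}
The random choices of one vertex in one generation, or its initial strategy, affect the state at time $t$ only within distance $2t$. The result follows from the bounded differences inequality~\cite{McD}.
\end{proof}

\section{Imitation on the random regular graph}\label{s:random}

Let $G$ be uniformly distributed over simple $d$-regular graphs on $n$ vertices, with $nd$ even. We state the results first.

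\medskip
\noindent\textbf{Initial configuration:} Each vertex is a cooperator with probability $p$, independently of the other vertices and of $G$.

\begin{thm}\label{t:coop}
For every $\eps\in(0,1)$ there are constants $d_0$ and $A$ such that the following holds. Suppose that $d\ge d_0$, $T-dS\le2-\eps$ and $p\ge1/(d\log d)$. Then there is $\gamma>0$ such that, with high probability,
\[
|C_t|\ \ge\ \frac{n}{d(\log d)^A}\qquad\text{for all } t\le e^{\gamma n}.
\]
If also $T\ge1+6/d$ and $p<1$, then with high probability there are at least $\gamma n$ defectors at all these times.
\end{thm}

\begin{thm}\label{t:defect}
For every $\eps\in(0,1)$ there are constants $d_0$ and $a_0>0$ such that the following holds. If $d\ge d_0$, $T-dS\ge2+\eps$ and $p\le a_0/d$, then the all-defect state is reached in time $O(\log n)$ with high probability.
\end{thm}

\begin{rem}
\emph{With high probability} (w.h.p.) means with probability tending to $1$ as $n\to\infty$, with $d,S,T,p$ fixed. The constant $\gamma$, and the constant in $O(\log n)$, may depend on these parameters.
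\end{rem}

\subsection{Analysis}

We take $d$ large in terms of $\eps$, and then $n$ large. Constants in $O(\cdot)$ depend only on $\eps$, while those in $O_d(\cdot)$ and $e^{-\Omega(n)}$ may depend on all the fixed parameters. A quantity is \emph{negligible} if it is at most $d^{-c}$ for some constant $c>0$. We write $\eta$ for a negligible quantity, which may change from line to line. A quantity is \emph{substantial} if it is at least $L^{-O(1)}$. Thus a negligible quantity stays negligible when divided by a substantial one.

\subsubsection{Properties of the graph}

We use the configuration model, in which $d$ half-edges at each vertex are paired uniformly at random. A property that holds w.h.p.\ in this model holds w.h.p.\ for $G$~\cite{Wormald}. We also use two known results. W.h.p., all nontrivial adjacency eigenvalues of $G$ have modulus at most $2\sqrt d$~\cite{Friedman}, and every independent set has at most $2LN$ vertices~\cite{Bollobas}. At most $NB$ cooperators have $j\ge2$, and at least half of the others form an independent set. So every state satisfies
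\begin{equation}\label{e:indep}
u\le 4L+B.
\end{equation}

Let $e(X)$ be the number of edges inside $X$. Let $e(X,Y)$ be the number of adjacent pairs in $X\times Y$, so that $e(X,Y)\le2e(X\cup Y)$. The following estimates are standard.

\begin{lem}\label{l:sparse}
W.h.p., every vertex set $X$ satisfies the following.
\begin{enumerate}
\item[(a)] $e(X)\le(L+100|X|/N)|X|$.
\item[(b)] $e(X)\le3|X|$ if $|X|\le d^{-0.7}N$.
\item[(c)] $e(X)\le\kappa|X|$ if $|X|\le\zeta n$, where $\kappa>1$ is fixed and $\zeta=\zeta(d,\kappa)>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is trivial for $|X|>n/4$. If $|X|=aN\le n/4$, then $e(X)$ is dominated by $\Bin(d|X|,2|X|/n)$. So the expected number of sets of this size with $e(X)\ge\kappa|X|$ is at most
\[
\big[(ed/a)(2ea/\kappa)^{\kappa}\big]^{aN}.
\]
The bracket is $O(\min\{a,1\}/d)$ when $\kappa=L+100a$. It is at most $17da^2\le\sqrt a$ in case (b), and it is $O_d(a^{\kappa-1})$ in case (c). In each case the sum over sizes tends to $0$.
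\end{proof}

Call a set \emph{sparse} if it has at most $12LN$ vertices. The next lemma says that, seen from most of its members, every sparse set looks like a random one.

\begin{lem}\label{l:binomial}
W.h.p., for every sparse $C$, all but $\eta N$ vertices $x\in C$ have the following property. For each $1\le i\le L^2$, the fraction of neighbours $y$ of $x$ with $j(y)=i$ is within $d^{-1/6}$ of
\[
\pi_i=\Pr\big(\Bin(d-1,u/d)=i-1\big).
\]
\end{lem}
\begin{proof}
Fix $i$ and $X\subseteq C$. Let $F$ be the number of half-edges at $X$ whose partner lies at a vertex with $j=i$. The partners of the half-edges at any one vertex are within total variation distance $O_d(1/n)$ of independent uniform choices. Hence $\E F=d|X|\pi_i+O_d(1)$.

Now $F$ is determined by the partners of the at most $12Ln$ half-edges at $C$. Expose these one at a time. Switching two pairs changes $F$ by at most $4L^2$, so the Doob martingale has differences at most $4L^2$. By Azuma's inequality,
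\[
\Pr\big(|F-d|X|\pi_i|>d^{-1/3}n\big)\le\exp\big(-\Omega(nd^{-2/3}L^{-5})\big).
\]
There are only $\exp(O(L^2)n/d)$ choices of $(i,X,C)$, so w.h.p.\ none of these events occurs. Take $X$ to be the set of cooperators whose fraction exceeds $\pi_i+d^{-1/6}$. Then $|X|\le d^{-1/6}N$. The same holds for fractions below $\pi_i-d^{-1/6}$, and we sum over $i$.
\end{proof}

\subsubsection{Switching probabilities}

Until the end of Section~\ref{s:persist}, assume that $T-dS\le2-\eps$, and put
\[
\theta=T-dS-1\in[0,1-\eps].
\]
Then $T\le2$ and $1/(3d)\le h\le1/d$. Every cooperator has $j(x)-1\le j(x)+dS\le P(x)\le j(x)$. A cooperator $x$ switches with probability $hq(x)$, where
\[
q(x)=\frac1d\sum_{y\sim x,\ y\notin C}\big(Tj(y)-P(x)\big)_+ .
\]
Let $Y_k=\{y:j(y)\ge k\}$. Vertices with $j\ge d^{0.9}$ are called \emph{giants}. A single defecting giant can add a constant to $q(x)$, so giants need separate treatment.

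\begin{lem}\label{l:rates}
Suppose that $G$ satisfies Lemmas~\ref{l:sparse} and~\ref{l:binomial}, and that $C$ is sparse.
\begin{enumerate}
\item[(a)] For $k\ge L^2$, we have $k|Y_k|\le e(C,Y_k)=O(L^2)N$. In particular, there are at most $d^{-0.8}N$ giants.
\item[(b)] Let $g(x)$ be the number of giant neighbours of $x$, truncated at $12$. There are numbers $r(x)\ge0$ with $\sum_{x\in C}r(x)\le\eta N$ such that
\[
q(x)\ \le\ (\theta+1-j(x))_++2u+2g(x)+r(x)\ \le\ 26+2u+r(x).
\]
\item[(c)] If $u\le1/12$, then all but $\eta N$ cooperators have at least $(1-u-d^{-0.1})d$ defecting neighbours with $j=1$, and at least $(3u/4-d^{-0.1})d$ defecting neighbours with $j=2$. We call these cooperators \emph{typical}.
\item[(d)] $\E u'\le u+h(B-u^2+\eta)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Suppose that $|Y_k|\ge|C|>0$, and take $Y\subseteq Y_k$ of size $|C|$. Then Lemma~\ref{l:sparse}(a) gives $L^2|C|\le2e(C\cup Y)=O(L)|C|$, which is false. So $|Y_k|\le|C|$, and the same lemma bounds $e(C,Y_k)$.

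(b) Since $Tj(y)-P(x)\le\theta+1-j(x)+2(j(y)-1)$, it suffices to bound $d^{-1}\sum_{y\sim x}(j(y)-1)$. Neighbours with $j\le L^2$ contribute at most $u+\eta$, except at the $\eta N$ exceptional vertices of Lemma~\ref{l:binomial}, where they contribute at most $L^2$. Neighbours with $L^2<j<d^{0.9}$ contribute $O(L^2)d^{-0.1}N$ in total over $x\in C$, by (a). Each giant neighbour contributes at most $1$.

Let $Y$ be the set of giants, and $X$ the set of vertices with more than $12$ neighbours in $Y$. If $X$ had a subset $X_0$ of size $|Y|>0$, then $12|Y|<2e(X_0\cup Y)\le12|Y|$ by Lemma~\ref{l:sparse}(b). So $|X|\le|Y|$ and $e(X,Y)\le12|Y|\le\eta N$. We collect all the error terms in $r$.

(c) At most $2e(C)/\sqrt d\le\eta N$ cooperators have $j>\sqrt d$. For the others, apply Lemma~\ref{l:binomial}, with $\pi_1\ge1-u$ and $\pi_2\ge3u/4$.

(d) In~\eqref{e:drift}, the terms $P(x)$ sum to at most $d\sum_{x\in C}j(x)\le dN(u+B)$. Also $\sum_{i\le L^2}i\pi_i\ge1+u-\eta$. So, as in (c), all but $\eta N$ cooperators $x$ have $\sum_{y\sim x,\,y\notin C}j(y)\ge d(1+u-\eta)$. The terms $P(y)$ therefore sum to at least $dN(u+u^2-\eta)$.
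\end{proof}

We construct the process from independent \emph{coins}. For each vertex $v$ and time $t$, let $W_t(v)$ be a uniform neighbour of $v$, and let $U_t(v)$ and $V_t(v)$ be uniform on $[0,1]$. Say that $x$ \emph{calls $y$ at level $z$} at time $t$ if $W_t(y)=x$ and $U_t(y)\le z$. This has probability $z/d$ and does not depend on the state. A defector $y$ switches if a cooperator $x$ calls it at level $h(P(x)-P(y))$. A cooperator $x$ switches if $V_t(x)\le hq(x)$.

We need two facts about calls. The first shows that recruits of large stars meet each other. A \emph{cherry} is a path on three vertices, and disjoint means vertex-disjoint. Let $s=\lceil d/L^{10}\rceil$, and call $y$ \emph{sturdy} if $V_t(y)>11L/d$ for all $t<s$.

\begin{lem}\label{l:cherries}
W.h.p., $G$ has the following property for each integer $k\in[L^{60},d]$. Let $m=\lceil N/(kL^6)\rceil$. Let $Q(H)$ be the set of sturdy vertices called at level $k/(15d)$ by a member of $H$ at some time $t<s$. Then, with probability at least $0.9$ over the coins, $Q(H)$ contains $L^{-52}N$ disjoint cherries for every set $H$ of size $m$.
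\end{lem}
\begin{proof}
In the configuration model, let $W_t(y)$ choose a half-edge at $y$, and reveal the coins before the pairing. Call a half-edge at $y$ \emph{open} if $y$ is sturdy and chooses it at some time $t<s$ with $U_t(y)\le k/(15d)$. This has probability at least $\omega=k/(60L^{10}d)$. So w.h.p.\ at least $\omega nd/2$ half-edges are open. Fix such coins and a set $H$, and put $a=\lceil L^{-17}N\rceil$.

Expose the partners of the half-edges at $H$ in turn, until $a$ vertices of $Q(H)\setminus H$ have been found. At least $md/2$ exposures are available. Since $(m+a)d\le\omega nd/4$, each exposure finds a new vertex with probability at least $\omega/4$. As $\omega md/8\ge2a$, the search fails with probability at most $e^{-a/4}$.

At most $10m\le a/2$ of the vertices found have more than $d/5$ exposed half-edges. Put the rest in a pool, and perform $\lfloor a/12\rfloor$ trials. In a trial, remove a vertex from the pool and expose its free half-edges in turn. Each pool vertex that is hit is also removed. The trial stops successfully once two have been hit, and then gives a cherry. The pool always has at least $a/4$ vertices, so each exposure hits it with probability at least $a/(5n)$. At least $2d/5$ exposures are available in each trial. So each trial succeeds with conditional probability $\Omega((a/N)^2)=\Omega(L^{-34})$.

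By the Chernoff bound, the probability of obtaining fewer than $L^{-52}N$ cherries is at most $2\exp(-L^{-52}N/4)$. There are at most $e^{3Lm}\le\exp(4L^{-65}N)$ sets $H$. So the conclusion holds w.h.p.\ over the graph and coins jointly, and Markov's inequality gives the lemma.
\end{proof}

The second fact is that recruits of small stars avoid the giants, wherever the giants turn out to be.

\begin{lem}\label{l:fresh}
Suppose that $G$ satisfies Lemma~\ref{l:sparse}(a). Fix a sparse set $X$ and an interval of at most $d^{1.1}$ generations. Let $Q$ be the set of vertices called at level $d^{-0.9}$ by members of $X$ during this interval. Then, with probability $1-e^{-\Omega(n)}$, every set $Y$ with $|Y|\le d^{-0.8}N$ has at most $d^{-0.3}N$ neighbours in $Q$.
\end{lem}
\begin{proof}
The neighbourhood $\Gamma$ of a fixed $Y$ has size at most $d^{0.2}N$, so $e(X,\Gamma)=O(d^{0.4})N$. Each adjacent pair carries such a call with probability at most $d^{-0.8}$. Hence $|Q\cap\Gamma|$ is a sum of independent indicators with mean $O(d^{-0.4})N$. It exceeds $d^{-0.3}N$ with probability at most $2^{-d^{-0.3}N}$. There are only $\exp(O(L)d^{-0.8}N)$ sets $Y$.
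\end{proof}

\subsubsection{Persistence of cooperation}\label{s:persist}

Fix a graph with all the properties above. Put $\delta=\eps/12$ and $\beta=(\delta/3)^2$. The following lemma is the core of the proof.

\begin{lem}\label{l:return}
There is a constant $A_0$ such that, with $\tau=\lceil A_0d\log L\rceil$, the following holds. From any state with $L^{-4}\le B_0<\beta$, we have $\E B_t\ge2\beta$ for some $t\le\tau$.
\end{lem}
\begin{proof}
Suppose that $\E B_t<2\beta$ for all $t\le\tau$. We derive a contradiction in four steps. The first three take $O(d)$ generations, and their constants do not depend on $A_0$.

\medskip
\noindent\textbf{Step 1: the density falls.} By Lemma~\ref{l:conc}, \eqref{e:indep} and Lemma~\ref{l:rates}(d), w.h.p.\ we have $B_t\le3\beta$, $u_t\le5L$ and $u_{t+1}\le u_t+h(4\beta-u_t^2)$ throughout. The map $u\mapsto u+h(4\beta-u^2)$ is increasing on $[0,1/(2h)]$. It sends $2\sqrt\beta+1/z$ to at most $2\sqrt\beta+1/(z+h)$. Therefore w.h.p.
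\begin{equation}\label{e:ubar}
u_t\ \le\ \bar u_t:=2\sqrt\beta+\frac{1}{1/(5L)+ht}\qquad(t\le\tau).
\end{equation}
Put $t_1=\lceil1/(h\sqrt\beta)\rceil=O(d)$. Then $\bar u_t\le\delta$ for $t\ge t_1$, and $\sum_{t<t_1}h(1+\bar u_t)=O(\log L)$.

All counts below are $O_d(n)$. So events of probability $o(1)$ change their expectations by $o(n)$, and we absorb this in the error terms.

\medskip
\noindent\textbf{Step 2: cherries are created.} We show that at some time $t_0\in\{0,s\}$, a largest family of disjoint cherries in $C_{t_0}$ has expected size at least $L^{-O(1)}N$.

Suppose first that the cooperators with $j\ge L^{60}$ have $\sum j\le L^{-4}N/4$ at time $0$. Deleting them leaves a set with $B\ge L^{-4}/2$ and maximum internal degree below $L^{60}$. Deleting a maximal family of disjoint cherries from this set reduces $B$ to $0$. So the family has at least $L^{-64}N/12$ members, and we take $t_0=0$.

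Otherwise, divide these cooperators into at most $2L$ classes of the form $k\le j<2k$, with $k\ge L^{60}$. Some class contains a set $H$ of size $2m$, with $m$ as in Lemma~\ref{l:cherries}. By Lemma~\ref{l:rates}(a), $|Y_{k/10}|=O(L^8)m$ at each time. So Lemma~\ref{l:sparse}(a) gives
\begin{equation}\label{e:HY}
e(H,Y_{k/10})=O(L^9)m.
\end{equation}

Call $x\in H$ \emph{faithful} if it is a cooperator with $j(x)\ge k/2$ at all times $t\le s$. There are two ways in which this can first fail.
\begin{itemize}
\item The vertex $x$ switches while $j(x)\ge k/2$. Only neighbours in $Y_{k/10}$ can then contribute to $q(x)$. By~\eqref{e:HY}, the expected number of such $x$ is $(s/d)O(L^9)m=O(m/L)$.
\item More than $k/2$ neighbours of $x$ lie in the set $D$ of initial cooperators that switch by time $s$. The number of such $x$ is at most $(2/k)e(H,D)=O(L/k)(m+|D|)$. Lemma~\ref{l:rates}(b) gives $\E|D|=sh\,O(L^2)N=O(L^{-2})km$. So the expected number is again $O(m/L)$.
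\end{itemize}
Hence, with probability at least $1/2$, there is a set $H_0$ of $m$ faithful vertices such that $Q(H_0)$ contains $L^{-52}N$ disjoint cherries.

A faithful vertex earns at least $k/5$ more than any defector outside $Y_{k/10}$, and $hk/5\ge k/(15d)$. So each $y\in Q(H_0)$ cooperates at time $s$, unless it was called while in $Y_{k/10}$, or it switched to defection despite being sturdy. By~\eqref{e:HY}, the expected number of calls of the first kind is at most $s\,O(L^9)mk/d^2\le\eta N$. The second event requires $11L/d<V_t(y)\le hq(y)$. Since $u_t\le5L$, this has probability at most $hr(y)$, so its expected count is also at most $\eta N$. Each exception spoils at most one cherry, and we take $t_0=s$.

\medskip
\noindent\textbf{Step 3: stars are built at fresh positions.} The cherries might all be adjacent to giants. We use them to start stars elsewhere.

A \emph{colony} is a set of $O(1)$ cooperators with a distinguished \emph{centre}, which is adjacent to all the other members. We start with the cherries of Step 2. In each generation we may modify colonies using the coins $W_t$ and $U_t$. We then remove every colony in which a member switches to defection. Centres will always be distinct, and no vertex will lie in more than $L+1$ colonies. So, by Lemma~\ref{l:rates}(b), the expected number $M_t$ of colonies satisfies
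\begin{equation}\label{e:colony}
M_{t+1}\ \ge\ \big(1-O(1+\bar u_t)h\big)M_t-h\eta N.
\end{equation}
We make no modifications before time $t_1$. By Step 1, $M_{t_1}/N$ is substantial.

After $t_1$ we use two operations on a colony with centre $x$.
\begin{description}
\item[Add.] If $x$ calls at level $\eps h$ a defector $y$ with $j(y)=1$, add one such $y$ to the colony. The vertex $y$ does switch, because $P(x)-T\ge2+dS-T\ge\eps$.
\item[Move.] Suppose that the colony has four members besides $x$. If $x$ calls at level $\eps h$ a defector $y$ with $j(y)=2$, choose one such $y$ and let $z$ be its other cooperating neighbour. Replace the colony by $\{y,x,z\}$, with centre $y$. Again $y$ switches, because $P(x)-2T\ge4+dS-2T\ge2\eps$.
\end{description}
A \emph{round} consists of $d$ generations, in which each colony performs a specified operation at most once. At the end of the round we drop the colonies that have not performed it.

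A new recruit is called by only one vertex. So centres remain distinct, and a vertex can enter a second colony only in the role of $z$. The number of times a given vertex takes this role in a round is dominated by $\Bin(d^2,2/d^2)$. We drop any colony that would make this number exceed $L$. The expected number dropped for this reason is at most $n\sum_{i>L}i2^i/i!\le N/d^2$, which is absorbed in~\eqref{e:colony}.

We claim that if $M_t/N$ is substantial at the start of a round, then it is substantial after the round. By~\eqref{e:colony}, $M_t$ falls by at most a constant factor before the final drop. Since $\E u_t\ge M_t/N$, Lemma~\ref{l:conc} shows that w.h.p.\ $u_t$ is substantial throughout the round. By Lemma~\ref{l:rates}(c), a waiting colony with a typical centre then performs its operation with probability at least $\rho h$ in each generation, for some substantial $\rho\le1$. So the expected number $M^*_t$ of colonies that have performed it satisfies
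\[
M^*_{t+1}\ \ge\ (1-O(h))\big(M^*_t+\rho h(M_t-M^*_t)\big)-h\eta N.
\]
Since $1/3\le hd\le1$, the final value of $M^*_t$ is $\Omega(\rho)$ times the initial value of $M_t$. This proves the claim.

Put $\ell_0=\lceil3/\eps\rceil$. Perform two rounds of Add, one round of Move, and $\ell_0+1$ rounds of Add. Then forget the members $x$ and $z$ from the Move. At the resulting time $t_2=O(d)$, the colonies are disjoint stars, each with $\ell_0+1$ \emph{leaves}. Their expected number is $M\ge L^{-A_1}N$, where $A_1$ depends only on $\eps$.

\medskip
\noindent\textbf{Step 4: the stars grow.} Put $K=L^{4A_0+1}$. From time $t_2$ we use new rules. A colony with $\ell>2$ leaves gains as leaves all defectors with $j=1$ that its centre calls at level $h(\ell-2)$. These all switch, because $\ell+dS-T\ge\ell-2$. A leaf that defects is deleted from its colony. A colony is removed if its centre defects, and is \emph{retired} if $\ell$ exceeds $K$. The remaining colonies, which we call \emph{active}, are disjoint.

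Every centre was called by the centre of one of the original cherries. Every leaf was called by one of the centres present at the end of the Move round. All these calls have level at most $hK\le d^{-0.9}$. Apply Lemma~\ref{l:fresh} to each of these two sets of callers, starting from the time at which that set is determined. W.h.p., at every time, at most $\eta N$ members of active colonies are adjacent to giants.

Define the \emph{error} $\mathcal E$ of a colony to be the sum of $2g+r$ over its members, plus $1$ if its centre is not typical. Then w.h.p.\ the errors of the active colonies sum to at most $\eta N$ at each time.

Let $\varphi=(\ell-\ell_0)_+$, and consider an active colony with $\ell>\ell_0$. Suppose for the moment that its error is zero. By Lemma~\ref{l:rates}, each leaf switches with probability at most $h(\theta+2\delta)$, and the expected number of new leaves is at least $h(1-2\delta)(\ell-2)$. So the expected change in $\ell$ is at least
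\[
h\big((\eps-4\delta)\ell-2\big)\ \ge\ \tfrac23\eps h\varphi .
\]
Independently, the centre switches with probability at most $2\delta h=\eps h/6$. Restoring the errors, and using $\ell\le K$, we obtain
\begin{equation}\label{e:growth}
\E\varphi'\ \ge\ (1+\eps h/3)\varphi-2hK\mathcal E,
\end{equation}
where $\varphi'=0$ if the colony is removed. This inequality is trivial when $\ell\le\ell_0$.

Give a colony the weight $(1+\eps h/3)^{-(t-t_2)}\varphi$ at time $t$, and freeze its weight at retirement. By~\eqref{e:growth}, the expected total weight at time $\tau$ is at least $M-\eta N$.

The number of new leaves of a colony is a sum of independent indicators with mean at most $h\ell$. So $\E(\ell')^2\le(1+4h)\ell^2$. It follows that the expected weight with which a given colony retires is at most $(\ell_0+1)^2(1+4h)^\tau/K=O(1/L)$. The active colonies therefore have expected weight at least $M/2$ at time $\tau$. Since $NB_\tau$ is at least the sum of $\varphi$ over active colonies,
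\[
\E B_\tau\ \ge\ \tfrac12L^{-A_1}(1+\eps h/3)^{\tau-t_2}\ \ge\ \tfrac12L^{\eps A_0/13-A_1}.
\]
For $A_0=13(A_1+1)/\eps$, this exceeds $2\beta$, which is the required contradiction.
\end{proof}

We must also show that the process cannot jump over the range of $B$ covered by Lemma~\ref{l:return}.

\begin{lem}\label{l:step}
From any state with $B\ge\beta$, we have $B'\ge\beta/2$ with probability $1-e^{-\Omega(n)}$.
\end{lem}
\begin{proof}
Suppose that $C$ is sparse. The expected decrease in $NB$ is at most $2h\sum_{x\in C}j(x)q(x)$. By Lemma~\ref{l:rates}(b), vertices with $j\le\sqrt d$ contribute $O(L^2)N/\sqrt d$. There are at most $\eta N$ other cooperators, and $hj\le1$, so they contribute at most $\eta N$. Now apply Lemma~\ref{l:conc}.

Otherwise $u>12L$. Let $\rho=|C|/n$. The eigenvalue bound gives $\sum_y(j(y)-\rho d)^2\le4d|C|$. So the expected number of cooperators that switch is at most
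\[
\frac{|C|}d+\frac1{d^2}\sum_{y\notin C}j(y)^2\ \le\ \frac{|C|}d+|C|\Big(\sqrt{\rho(1-\rho)}+\frac2{\sqrt d}\Big)^2\ \le\ \frac{|C|}2 .
\]
By Lemma~\ref{l:conc}, $u'\ge5L$ with the required probability. Then $B'\ge L$ by~\eqref{e:indep}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:coop}:}
We have $\E B_0\ge dp\Pr(\Bin(d,p)\ge2)=\Omega(L^{-3})$, so $B_0\ge L^{-4}$ w.h.p. Apply Lemmas~\ref{l:conc}, \ref{l:return} and~\ref{l:step} at each time up to $e^{\gamma n}$. For small $\gamma$, a union bound shows that w.h.p.\ every maximal run of times with $B<\beta$ starts with $B\ge L^{-4}$ and lasts at most $\tau$ generations.

By Lemma~\ref{l:sparse}(a), $B\le2(L+100u)u$. So $B\ge L^{-4}$ implies $u\ge L^{-6}$. During a run the state is sparse, and Lemma~\ref{l:rates}(b) gives $\E u'\ge u-h(26+2u)u-h\eta$. So, except with probability $e^{-\Omega(n)}$, $\min\{u,1\}$ is multiplied by at least $1-30h$ in each generation while it is substantial. Hence $u_t\ge L^{-6}(1-30h)^\tau\ge L^{-6-31A_0}$ throughout. This proves the first statement.

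Now let $T\ge1+6/d$, and let $D$ be the set of defectors. A defector switches with probability at most $(j/d)(1-j/d)\le1/4$, so $\E|D'|\ge3|D|/4$ in every state. If $|D|\le d^{-0.7}N$, then the average of $j$ over $D$ is at least $d-6$, by Lemma~\ref{l:sparse}(b). A cooperator next to a defector earns at most $d-1$. So~\eqref{e:drift} and convexity give
\[
\E|D'|-|D|\ \ge\ \frac hd|D|(d-6)\big(T(d-6)-d+1\big)\ \ge\ \tfrac12h|D|.
\]
Put $\zeta=\frac12\min\{1-p,d^{-1.7}\}$. W.h.p.\ $|D|\ge\zeta n$ initially. By Lemma~\ref{l:conc}, each generation preserves this inequality with probability $1-e^{-\Omega(n)}$. Decreasing $\gamma$ if necessary completes the proof. \hfill$\Box$

\subsubsection{Emergence of defection}

Now assume that $T-dS\ge2+\eps$. Put $f(k)=(1+2/d)k-2-\eps$. Every cooperator satisfies $P(x)-T\le f(j(x))$, since both sides are linear in $j(x)$ and the inequality holds at $0$ and at $d$. Also $f(k)<0$ only for $k\le2$.

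We compare $C_t$ with a simpler process $\xi_t$ of \emph{occupied} vertices, with $\xi_0=C_0$. An occupied vertex with $k$ occupied neighbours becomes vacant with probability $h(1-2/d)f(k)_-$. It also \emph{fires} at each of its $d-k$ vacant neighbours with probability $\min\{1,hf(k)_+/(d-k)\}$. All these events are independent, and a vertex that is fired at becomes occupied.

\begin{lem}\label{l:dom}
The processes can be coupled so that $C_t\subseteq\xi_t$ for all $t$.
\end{lem}
\begin{proof}
In both processes the vertices update independently, given the current state. So it suffices to show that $\Pr(v\in C')\le\Pr(v\in\xi')$ whenever $C\subseteq\xi$.

If $v\in C$, it switches with probability at least $h(1-2/d)f(j(v))_-$, and $f_-$ is decreasing. If $v\in\xi\setminus C$, the two probabilities are at most $1/4$ and at least $1-3h$ respectively.

If $v\notin\xi$, it switches with probability $z=\sum_xb_x$, where $x$ runs over its cooperating neighbours and $b_x=(h/d)(P(x)-Tj(v))_+$. If $b_x>0$, then $j(x)>j(v)\ge zd$. So $x$ fires at $v$ with probability at least $\min\{1,b_x/(1-z)\}$. Thus $v$ stays vacant with probability at most $e^{-z/(1-z)}\le1-z$.
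\end{proof}

Consider a union of components of the subgraph induced by $\xi$, with $\ell$ vertices and at most $\ell+c$ edges, where $c\ge0$. Let $F$ be the number of its firings, and $Z$ the number of its vertices that become vacant. Its degrees sum to at most $2(\ell+c)$, and $f_-\le3$. Hence
\begin{equation}\label{e:forest}
\E(F-Z)\le h(-\eps\ell/2+3c),\qquad \E F\le3h(\ell+c),\qquad \E Z\le3h\ell .
\end{equation}
So $\xi$ shrinks as long as it is nearly a forest. We show that it stays so. Let $\rho_t$ be the probability that a given vertex is occupied at time $t$, when $\xi$ is run on the infinite $d$-regular tree.

\begin{lem}\label{l:decay}
There is $a_0=a_0(\eps)>0$ such that, if $p\le a_0/d$, then $\rho_t\le2p(1-\eps h/2)^t$ for all $t$.
\end{lem}
\begin{proof}
Fix $t$, and run $\xi$ for $t$ generations in the configuration model, counting neighbours with multiplicity. W.h.p., all but $o(n)$ vertices have tree-like neighbourhoods of any fixed radius. So, as in Lemma~\ref{l:conc}, $|\xi_t|/n\to\rho_t$ in probability.

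Let $O$ be the set of vertices occupied so far. We reveal only the pairs of half-edges inside $O$, which is enough to run the process. Given these, the other half-edges at $O$ are paired uniformly at random with half-edges outside $O$. We first insert the initially occupied vertices into $O$, one at a time. In each generation we then decide the vacancies and firings, and resolve the firings one at a time.

For a component $X$ of the graph induced by $O$, let $\ell(X)$ count its occupied vertices and $F(X)$ its unresolved firings. Let $c(X)=e(X)-|X|+1$. With $J=14/\eps$, put
\[
w(X)=|X|+J\ell(X)+(J+2)F(X),\qquad \Psi=\sum_Xw(X)^2 .
\]
We halt as soon as $\Psi>N/2$. We bound the expected change in $\Psi$ for each kind of move made before halting.

\emph{Inserting a vertex.} A given unrevealed half-edge at $O$ is paired with the new vertex with probability at most $2/n$. For two given half-edges, the probability is at most $(2/n)^2$. Let $\Sigma$ be the total weight of the components that it joins, apart from the component that fired at it, if there is one. Then $\E\Sigma\le\sum_X2|X|w(X)/N\le1$. Likewise, the cross terms in $\Sigma^2$ have expectation at most $1$. So inserting an initial vertex increases $\Psi$ by at most $(J+2)^2$ in expectation.

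\emph{Resolving a firing} from a component $X_0$ of weight $w$. If the target is already in $O$, then it lies in $X_0$ and $\Psi$ decreases. Otherwise the new component has weight $w-1+\Sigma$. The expected change in $\Psi$ is then at most $-(2w-1)+2(w-1)+1=0$.

\emph{Deciding vacancies and firings.} The weight of a component changes by $(J+2)F-JZ$. By~\eqref{e:forest}, this has mean at most $-h\ell+O(hc)$. Its second moment is $O\big(h(\ell+c)+h^2(\ell+c)^2\big)$. Since $\ell\le w$ and $hc\le w$, the expected change in $w^2$ is at most
\[
-2h\ell w+O(h^2\ell w)+O(h)(\ell+cw)\ \le\ O(h)(\ell+cw).
\]

It remains to control cycles. Including loops, an insertion increases $\sum_Xc(X)$ in expectation by at most
\[
2|X_0|/N+\sum_X(2|X|/N)^2+O_d(1/n)=2|X_0|/N+O_d(1/n),
\]
where $X_0$ is empty for an initial vertex. It also increases $\sum_X|X|^2$ by at least $|X_0|$. So the values $|X_0|$ sum to at most $N$, and $\E\sum_Xc(X)=O_d(1)$ throughout. Since $w\le\sqrt N$, the terms $cw$ above contribute $o(n)$.

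Let $z_i$ be the expectation of $|\xi_i|$ restricted to the event that we have not halted by time $i$. By~\eqref{e:forest}, $z_i\le(1-\eps h/2)^ipn+o(n)$. So the final value of $\Psi$ has expectation at most
\[
(J+2)^2pn+O(h)\sum_{i<t}z_i+o(n)=O(pn)+o(n),
\]
where the implied constant does not depend on $t$. For small $a_0$, Markov's inequality shows that we halt with probability at most $1/3$. Thus $\frac23\rho_tn\le z_t+o(n)$, and the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t:defect}:}
Take $\zeta$ from Lemma~\ref{l:sparse}(c) with $\kappa=1+\eps/12$. By Lemma~\ref{l:decay}, there is a fixed time at which $|\xi|\le\zeta n$ w.h.p. In any such state, \eqref{e:forest} with $c=\eps|\xi|/12$ gives $\E|\xi'|\le(1-\eps h/4)|\xi|$. In particular, $|\xi'|\le\zeta n$ with probability $1-e^{-\Omega(n)}$. After a further $\lceil8\log n/(\eps h)\rceil$ generations, $\xi$ is therefore empty w.h.p. Lemma~\ref{l:dom} completes the proof. \hfill$\Box$

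\subsection{Summary}

For the two standard families of games, with $\eps$ fixed and $d$ large, the results are as follows. Persistence requires $p\ge1/(d\log d)$, and extinction requires $p\le a_0/d$.
\begin{description}
\item[1. Weak PD.] For $1+\eps\le T\le2-\eps$ and $p<1$, both strategies keep positive density for an exponential time. For $T\ge2+\eps$, the all-defect state is reached in logarithmic time.
\item[2. Donation game.] Here $T-dS=1+(d+1)/(b/c-1)$. For $b/c\ge(1+\eps)d$, cooperators keep positive density for an exponential time. For $b/c\le(1-\eps)d$, the all-defect state is reached in logarithmic time.
\end{description}

\section{Imitation on the regular tree}\label{s:tree}

\begin{thm}\label{t:tree}
Run the imitation process on the infinite $d$-regular tree, with independent initial strategies of density $p$.
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{t:coop}, each vertex cooperates with probability at least $1/(d(\log d)^A)$ at every time. If also $T\ge1+6/d$ and $p<1$, the probability that two given neighbours use different strategies is bounded away from $0$, uniformly in time.
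\item[(b)] Under the assumptions of Theorem~\ref{t:defect}, almost surely each vertex defects from some time onwards.
\end{enumerate}
\end{thm}
\begin{proof}
The strategy of a vertex at time $t$ depends only on its neighbourhood of radius $2t$. So these probabilities are the limits of the corresponding expected fractions of vertices and edges of $G$. By the eigenvalue bound, $G$ has at least $(d-2\sqrt d)|C|(n-|C|)/n$ edges between cooperators and defectors. Hence (a) follows from Theorem~\ref{t:coop}. Part (b) follows from Lemmas~\ref{l:dom} and~\ref{l:decay} and the Borel--Cantelli lemma.
\end{proof}

\section{Discussion}\label{s:disc}

One might expect a random regular graph of large degree to behave like the complete graph, where the weak PD ends in defection for every $T>1$. For the density of cooperators this is nearly right. Let $\rho=|C|/n$, and let $I$ be the number of edges between cooperators and defectors. The eigenvalue bound shows that $j(x)-j(y)$ sums to at most $2\sqrt d\,I$ over these edges. It also gives $\sum_{y\notin C}j(y)^2\ge I^2/(n-|C|)\ge(d-2\sqrt d)\rho I$. So~\eqref{e:drift} yields
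\[
\E|C'|-|C|\ \le\ \frac{hI}{d}\Big(2\sqrt d-(T-1)(d-2\sqrt d)\rho\Big).
\]
For fixed $T>1$, cooperators therefore decline until their density is $O(d^{-1/2})$. Theorem~\ref{t:coop} shows that, for $S=0$ and $T<2$, the decline stops at a positive density. The two graphs then have similar densities but very different absorption times. The persistence region is also thin, since it requires $S>-1/d$. These two facts make the effect easy to miss in plots of density over the whole $ST$ plane.

In the donation game, our threshold agrees to first order with the rule $b/c>d$ of~\cite{OHLN}. That rule concerns fixation probabilities under death--birth updating and weak selection. The threshold here comes from the fact that a finite forest has average degree below $2$, with large stars approaching this bound. For $T-dS\ge2+\eps$ every forest of cooperators tends to shrink, while for $T-dS\le2-\eps$ large stars tend to grow.

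\section{Conclusions and open problems}\label{s:concl}

Proportional imitation sustains cooperation in the Prisoner's Dilemma on random regular graphs and regular trees of large degree, when $T-dS\le2-\eps$ and the initial density is at least $1/(d\log d)$. For initial densities between $1/(d\log d)$ and $a_0/d$, the line $T-dS=2$ is asymptotically the exact boundary.

We have not proved extinction just above this line from a dense start, such as $p=1/2$. Our degree bound $d_0$ is very large, and the results say nothing about the small degrees used in simulations. For fixed $T\in(1,2)$ in the weak PD, we expect the surviving density to be of order $1/d$, with no logarithmic factor. Finally, it would be interesting to know whether the same threshold holds on grids of high dimension. Stars can grow there too, but our proof that they are replaced relies on the randomness of the graph.

\begin{thebibliography}{99}
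\bibitem{Allen} B.~Allen, G.~Lippner, Y.-T.~Chen, B.~Fotouhi, N.~Momeni, S.-T.~Yau and M.~A.~Nowak, Evolutionary dynamics on any population structure, \emph{Nature} 544 (2017), 227--230.
\bibitem{Bollobas} B.~Bollob\'as, The independence ratio of regular graphs, \emph{Proc. Amer. Math. Soc.} 83 (1981), 433--436.
\bibitem{Chen} Y.-T.~Chen, Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs, \emph{Ann. Appl. Probab.} 23 (2013), 637--664.
\bibitem{CDM} C.~Cooper, M.~Dyer and V.~Mohanaraj, On the imitation strategy for games on graphs, arXiv:1102.3879 (2011).
\bibitem{CDP} J.~T.~Cox, R.~Durrett and E.~A.~Perkins, Voter model perturbations and reaction diffusion equations, \emph{Ast\'erisque} 349 (2013).
\bibitem{Floria} L.~M.~Flor\'ia, C.~Gracia-L\'azaro, J.~G\'omez-Garde\~nes and Y.~Moreno, Social network reciprocity as a phase transition in evolutionary cooperation, arXiv:0806.4962 (2008).
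\bibitem{FL} E.~Foxall and N.~Lanchier, Evolutionary games on the lattice: death and birth of the fittest, arXiv:1605.04037 (2016).
\bibitem{Friedman} J.~Friedman, A proof of Alon's second eigenvalue conjecture and related problems, \emph{Mem. Amer. Math. Soc.} 195 (2008), no.~910.
\bibitem{MS} V.~H.~Manshadi and A.~Saberi, Prisoner's Dilemma on graphs with large girth, arXiv:1102.1038 (2011).
\bibitem{McD} C.~McDiarmid, On the method of bounded differences, \emph{Surveys in Combinatorics 1989}, Cambridge University Press, 148--188.
\bibitem{NM} M.~A.~Nowak and R.~M.~May, Evolutionary games and spatial chaos, \emph{Nature} 359 (1992), 826--829.
\bibitem{OHLN} H.~Ohtsuki, C.~Hauert, E.~Lieberman and M.~A.~Nowak, A simple rule for the evolution of cooperation on graphs and social networks, \emph{Nature} 441 (2006), 502--505.
\bibitem{ON} H.~Ohtsuki and M.~A.~Nowak, The replicator equation on graphs, \emph{J. Theor. Biol.} 243 (2006), 86--97.
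\bibitem{RCS} C.~P.~Roca, J.~A.~Cuesta and A.~S\'anchez, Effect of spatial structure on the evolution of cooperation, \emph{Phys. Rev. E} 80 (2009), 046106.
\bibitem{SP} F.~C.~Santos and J.~M.~Pacheco, Scale-free networks provide a unifying framework for the emergence of cooperation, \emph{Phys. Rev. Lett.} 95 (2005), 098104.
\bibitem{SPL} F.~C.~Santos, J.~M.~Pacheco and T.~Lenaerts, Evolutionary dynamics of social dilemmas in structured heterogeneous populations, \emph{Proc. Natl. Acad. Sci. USA} 103 (2006), 3490--3494.
\bibitem{Schlag} K.~H.~Schlag, Why imitate, and if so, how?, \emph{J. Econom. Theory} 78 (1998), 130--156.
\bibitem{Segovia} J.~Segovia-Martin, Topological traps in evolutionary games, arXiv:2601.17821 (2026).
\bibitem{SC} J.~Svoboda and K.~Chatterjee, Density amplifiers of cooperation for spatial games, \emph{Proc. Natl. Acad. Sci. USA} 121 (2024), e2405605121.
\bibitem{VSS} J.~Vukov, G.~Szab\'o and A.~Szolnoki, Cooperation in noisy case: prisoner's dilemma game on two types of regular random graphs, arXiv:cond-mat/0603419 (2006).
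\bibitem{WLS} C.~Wang, X.~Li and A.~Szolnoki, The mathematical journey of spatial reciprocity, arXiv:2610.35161 (2026).
\bibitem{Wormald} N.~C.~Wormald, Models of random regular graphs, \emph{Surveys in Combinatorics 1999}, Cambridge University Press, 239--298.
\end{thebibliography}

\end{document}
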